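# Consistency of Schrödinger Bridge Generative Learning via Scheffé's Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the two-stage Schrödinger Bridge algorithm of Wang, Jiao, Xu, Wang and Yang (2021) is consistent. At the population level, the two stages together are one Brownian motion, reweighted by an explicit function of two of its values. At the sample level, the algorithm is the same Brownian motion, reweighted by a finite product of Gaussian ratios. The quotient of the two weights tends to one in probability, and Scheffé's argument finishes the proof. The learned distribution converges in total variation and in the 2-Wasserstein distance for every bounded density with bounded support. No relation is imposed between the sample size, the step sizes and the Monte Carlo size. We also prove the consistency of both network estimators.

## 1. Introduction

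Many generative models turn a simple distribution into the data distribution by simulating a diffusion with a learned drift. Wang et al. (2021) do this in finite time with two Schrödinger Bridges. The first carries a point mass to a smoothed version of the data, and the second removes the smoothing. The drifts are built from a density ratio network, a score network and a Monte Carlo average. Their main result, Theorem 6, states that the expected 2-Wasserstein error tends to zero.

Their proof derives the two stochastic differential equations (SDEs) from the theory of the Schrödinger problem (Dai Pra, 1991; Léonard, 2014). For each stage it then compares three processes: the SDE, its Euler scheme and the Euler scheme with the learned drift. This takes moment estimates, strong convergence of the Euler scheme, a Gronwall recursion and uniform convergence of the learned drift. The networks are handled by quantitative approximation theory and chaining.

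We compare two random variables on Wiener space instead. The contributions are as follows.

- **One argument covers both stages.** Drift errors are evaluated along a Brownian path and need only vanish in probability. We solve no SDE, and we use no Lipschitz estimate for a drift, no Gronwall inequality and no Girsanov theorem.
- **The statistical part is elementary.** It needs only the density of shallow networks and a counting bound.
- **The hypotheses on the target are weaker.** Smoothness, the lower bound on the density and both assumptions on the drifts are dropped.

A complete proof has to specify the output bounds of the networks and the noise levels at which the score is fitted. Section 3.3 compares our specifications with the original ones. No result of Wang et al. is used.

## 2. Background

Let $\phi_v$ be the density of $\mathcal N(0,v\mathbf I)$ on $\mathbb R^d$, and let $p=p_{\rm data}$ be a density with bounded support. Put $p_0=p$ and, for $v>0$,
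$$p_v=p*\phi_v,\qquad s_v=\nabla\log p_v,\qquad I(v)=\int|s_v|^2p_v .$$
Throughout, $Y\sim p$ and $Z\sim\phi_1$ are independent, and $C$ is a constant that may change from line to line. We write $\mathrm{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. Differentiating the convolution gives
$$s_v(x)=\mathbb E\big[-Z/\sqrt v\;\big|\;Y+\sqrt vZ=x\big].\tag{1}$$

Apart from textbook probability, we use three published facts.

**(F1) De Bruijn's identity** (Stam, 1959; Barron, 1986). For $v>0$, the entropy $H(v)=-\int p_v\log p_v$ is finite and $H'(v)=I(v)/2$.

**(F2) Density of shallow networks** (Hornik, 1991). For every finite Borel measure $\mu$ on a Euclidean space, bounded ReLU networks with one hidden layer are dense in $L^1(\mu)$ and $L^2(\mu)$. This is Hornik's theorem for the bounded activation $y_+-(y-1)_+$.

**(F3) Pseudo-dimension** (Bartlett et al., 2019). Let $g$ range over the real functions computed by a ReLU architecture with depth $\mathcal D$ and $\mathcal S\ge2$ parameters. The sets $\{(x,y):g(x)\ge y\}$ have VC dimension $O(\mathcal D\mathcal S\log\mathcal S)$.

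## 3. Generative Learning via a Reweighted Brownian Motion

Fix the smoothing variance $\sigma^2>0$ and the variance $\tau$ of the first bridge.

**Assumption A.** The density $p$ is bounded and vanishes outside $\{|x|\le R\}$, and $\tau\ge\sigma^2$.

Let $f=p_{\sigma^2}/\phi_\tau$ and $r=\log f$. Explicitly,
$$r(x)=\frac d2\log\frac{\tau}{\sigma^2}+\frac{|x|^2}{2\tau}+\log\mathbb E\,e^{-|x-Y|^2/(2\sigma^2)}.\tag{2}$$
Since $|Y|\le R$, formulas (1) and (2) give
$$x+vs_v(x)\in[-R,R]^d,\qquad -\frac{(|x|+R)^2}{2\sigma^2}\le r(x)\le\frac d2\log\frac\tau{\sigma^2}+\frac{R|x|}{\sigma^2}.\tag{3}$$

We rescale time so that both stages have unit diffusion coefficient. Stage 1 then occupies $[0,\tau]$ and stage 2 occupies $[\tau,T]$, where $T=\tau+\sigma^2$. The exact drift is
$$u(t,x)=\begin{cases}\nabla\log\mathbb E f(x+\sqrt{\tau-t}\,Z),&0\le t<\tau,\\ s_{T-t}(x),&\tau\le t<T.\end{cases}$$
Let $W$ be a standard Brownian motion under $\mathbb P$, and write $u_t=u(t,W_t)$. A single weight describes both stages.

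**Theorem 1.** *Under Assumption A, define*
$$M=\frac{p(W_T)}{\phi_\tau(W_\tau)},\qquad d\mathbb Q=M\,d\mathbb P .$$

*(a) $\mathbb Q$ is a probability measure, under which $W_t\sim p_{T-t}$ for $\tau\le t\le T$.*

*(b) $\mathbb P$-almost surely, $M=\lim_{t\uparrow T}\exp\big(\int_0^tu\cdot dW-\frac12\int_0^t|u|^2\big)$.*

*(c) $I$ is nonincreasing and integrable on $(0,\sigma^2]$, and $\int_0^T|u_t|^2dt<\infty$ $\mathbb Q$-almost surely.*

### 3.1 Estimation of the drift terms

The training sample consists of independent $Y_i\sim p$ and $Z_i,Z_i'\sim\phi_1$, for $i\le n$. The logistic loss and the denoising loss (Vincent, 2011) are
$$\hat{\mathcal L}(\rho)=\frac1n\sum_{i=1}^n\Big[\log\big(1+e^{-\rho(Y_i+\sigma Z_i)}\big)+\log\big(1+e^{\rho(\sqrt\tau Z_i')}\big)\Big],$$
$$\hat{\mathcal L}_v(g)=\frac1n\sum_{i=1}^n\big|g(Y_i+\sqrt vZ_i)+Z_i/\sqrt v\big|^2 .$$

Both estimators use ReLU architectures with depth at most $\mathcal D_n$ and at most $\mathcal S_n$ parameters. Each output coordinate is first *truncated* to $[-B_n,B_n]$. It is then *clipped* to the interval that (3) prescribes for its target. The estimators therefore satisfy (3) themselves. Clipping is 1-Lipschitz and never increases the distance to the target. Put
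$$\kappa_n=\big(\mathcal D_n\mathcal S_n\log\mathcal S_n\,\log n\,/\,n\big)^{1/2}.$$

**Assumption B.** We have $B_n\to\infty$ and $B_n^2\kappa_n\to0$. For each $w$ and all large $n$, the architectures can realize every network with one hidden layer of width $w$.

Let $\hat r$ minimize $\hat{\mathcal L}$, and set $\hat f=e^{\hat r}$.

With $N_2$ steps in stage 2, the sampler uses the score at the levels $h,2h,\dots,\sigma^2$, where $h=\sigma^2/N_2$. Stage 1 uses the level $\sigma^2$ throughout. We record this in the measure
$$\nu=\delta_{\sigma^2}+h\sum_{k=1}^{N_2}\delta_{kh}.$$
The score estimator $\hat s$ minimizes $\int\hat{\mathcal L}_v(\hat s_v)\,d\nu(v)$. It may consist of either

1. a separate network for each level, so that $\hat s_v$ simply minimizes $\hat{\mathcal L}_v$; or
2. one shared network with input $(x,v)$.

Minimizers are taken to be measurable, and a deterministic optimization error $o(1)$ is allowed. Restricting to rational weights shows that such minimizers exist.

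**Theorem 2.** *Under Assumptions A and B, for every ball $K$ and every $\eta>0$,*
$$\mathbb E\,\mathrm{Leb}\{x\in K:|\hat r(x)-r(x)|>\eta\}\to0\quad\text{as }n\to\infty.\tag{4}$$

**Theorem 3.** *Under Assumptions A and B, for either form of the score estimator,*
$$\mathbb E\int\|\hat s_v-s_v\|^2_{L^2(p_v)}\,d\nu(v)\to0\quad\text{as }n,N_2\to\infty.\tag{5}$$

### 3.2 Schrödinger Bridge algorithm

Divide $[0,\tau]$ into $N_1$ equal steps and $[\tau,T]$ into $N_2$ equal steps. Call the grid points $t_k$ and the step lengths $h_k=t_{k+1}-t_k$. On this time scale, Algorithm 1 of Wang et al. is
$$x_0=0,\qquad x_{k+1}=x_k+h_k\,b(t_k,x_k)+\sqrt{h_k}\,\epsilon_k,\tag{6}$$
with independent $\epsilon_k\sim\phi_1$.

At a grid point $t\ge\tau$, the drift is $b(t,x)=\hat s_{T-t}(x)$. At a grid point $t<\tau$, draw fresh $z_1,\dots,z_{2N_3}\sim\phi_1$, put $a=\tau-t$ and $\xi_i=x+\sqrt a\,z_i$, and use
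$$b(t,x)=\frac x\tau+\frac{N_3^{-1}\sum_{i\le N_3}\hat f(\xi_i)\big(\hat s_{\sigma^2}(\xi_i)+\sqrt a\,z_i/\tau\big)}{N_3^{-1}\sum_{i>N_3}\hat f(\xi_i)}.\tag{7}$$
Let $\hat p$ be the law of the output $x_{N_1+N_2}$, given the training sample.

### 3.3 Consistency of the algorithm

**Theorem 4.** *Under Assumptions A and B,*
$$\mathbb E\,\mathrm{TV}(\hat p,p)\to0\quad\text{and}\quad\mathbb E\,\mathcal W_2(\hat p,p)\to0\qquad\text{as }n,N_1,N_2,N_3\to\infty .$$
*Under Assumption A, the same holds for any other estimators that obey the bounds (3) and satisfy (4) and (5).*

This gives the conclusion of Theorem 6 of Wang et al., with the same unrestricted joint limit. The settings compare as follows.

*The target.* Their assumptions imply Assumption A. Their Assumption 1 gives bounded support, and their Assumption 4 makes $p$ Lipschitz, hence bounded. Assumption 4 also makes $h_{\sigma,\tau}(x,z)=e^{|x|^2/(2\tau)}p(x+\sigma z)$ Lipschitz, so that $f=(2\pi\tau)^{d/2}\mathbb E\,h_{\sigma,\tau}(\cdot,Z)$ is Lipschitz. Their theorem on the ratio estimator assumes this of $f$ directly. It forces $\tau\ge\sigma^2$, since otherwise (2) shows that $\log f$ grows quadratically.

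Weakening their hypotheses matters. They also require $p>c>0$ on its support, which is impossible for a compactly supported density that is continuous on $\mathbb R^d$. Assumption A admits both smooth bumps and uniform densities.

*The architecture.* They prescribe depth $O(\log n)$ and width $O(n^{d/(2d+4)}/\log n)$. Fully connected networks within these budgets have $\mathcal S_n=O(n^{d/(d+2)})$. They satisfy Assumption B with $B_n=\log n$ whenever the width tends to infinity. The additional restriction on size in their paper is not needed.

*The output bounds.* Their analysis treats the targets and the networks as bounded by constants. By (3), however, $s_v$ is unbounded, so a constant bound rules out (5). We use the bounds that the targets do satisfy, which requires an upper bound on $R$. Score accuracy alone does not imply Wasserstein convergence (Zhou, 2026).

*The noise levels.* They define a loss pooled over $m$ random levels, but their proof treats the minimizer at a fixed level, and $m$ does not appear in their Theorem 6. The fixed-level minimizer is our first form. For a shared network trained only at random levels, Theorem 4 applies whenever (3)–(5) hold, but we do not claim (5). The value of that loss cannot certify it: adding $c\,(v-\max_jv_j)_+$ to a network leaves the loss unchanged and shifts arbitrarily the output used in stage 1.

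## 4. Related Work

Reweighting Brownian motion by a function of its endpoint is Doob's $h$-transform, and the resulting drift is that of Föllmer (1985); see also Lehec (2013). Our $M$ is the product of the two such weights implicit in Wang et al., in which $p_{\sigma^2}(W_\tau)$ cancels.

For a known target, the one-stage sampler was analyzed in Wasserstein distance by Huang et al. (2021) and under weaker conditions by Endo and Nakano (2024). Wang and Zhang (2026) obtain total variation rates, including the Monte Carlo error, for smooth density ratios bounded away from zero. Jiao et al. (2024) give an end-to-end analysis of a latent Schrödinger Bridge model.

The shortest analyses we know for related samplers bound a relative entropy. They use Girsanov's theorem (Chen et al., 2023; Benton et al., 2024) or discrete information identities (Reeves and Pfister, 2025). The closest to ours is that of Kaneko and Nakano (2026). They also write the bridge and its Euler scheme as densities on Wiener space, and they then apply Girsanov's theorem and Pinsker's inequality. They treat one stage with exact drift and obtain rates under a finite Fisher information condition. Jiao et al. (2026) use a similar argument with a bounded learned drift.

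For the present algorithm, the entropy method would require averaging inverse moments of the denominator in (7) over all paths. We need to bound these moments only for one path at a time, with any constant depending on that path. This is the main simplification. Its price is that we obtain no rate.

The principle that closeness of drifts in probability gives closeness in variation is classical (Kabanov, Liptser and Shiryaev, 1986). We prove the case we need directly, following Scheffé (1947). Clipping the denoiser is common in practice, and Zhou (2026) uses it to obtain moment bounds and Wasserstein convergence, as we do in our last step. Our treatment of the estimators follows the standard scheme for universal consistency in Györfi et al. (2002).

## 5. Conclusion

The two-stage algorithm and its population version are reweightings of one Brownian motion, and consistency follows once the two weights agree in probability. This handles the estimation, Monte Carlo and discretization errors together, up to the terminal time, with no smoothness of the target.

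## A. Proofs

### A.1 Proof of Theorem 1

(a) Under $\mathbb Q$, the pair $(W_\tau,W_T)$ has density $\phi_{\sigma^2}(z-x)p(z)$, which integrates to one. For $\tau<t<T$, the triple $(W_\tau,W_t,W_T)$ has density $\phi_{t-\tau}(y-x)\phi_{T-t}(z-y)p(z)$. Integrating out the other variables gives the stated marginals.

(b) Let $F(t,x)=\mathbb Ef(x+\sqrt{\tau-t}\,Z)>0$. We have $\nabla f(x)=f(x)(s_{\sigma^2}(x)+x/\tau)$, so (3) gives $f+|\nabla f|\le Ce^{C|x|}$. Hence $F$ and $\nabla F$ are continuous on $[0,\tau]\times\mathbb R^d$. In particular, $u_t$ is bounded on $[0,\tau)$ along each path. With $a=\tau-t$ and $\xi=x+\sqrt a\,Z$, differentiation under the expectation gives
$$u(t,x)=\frac x\tau+\frac{\mathbb E\big[f(\xi)\big(s_{\sigma^2}(\xi)+\sqrt a\,Z/\tau\big)\big]}{\mathbb Ef(\xi)},\qquad t<\tau.\tag{8}$$

Let $M_t$ be the conditional expectation of $M$ given the path up to time $t$. By the Markov property,
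$$M_t=F(t,W_t)\quad(t\le\tau),\qquad M_t=\frac{p_{T-t}(W_t)}{\phi_\tau(W_\tau)}\quad(\tau\le t<T).$$
The two formulas agree at $\tau$. Both $F$ and $p_{T-t}$ are positive and annihilated by $\partial_t+\frac12\Delta$. Itô's formula therefore gives $d\log M_t=u_t\cdot dW_t-\frac12|u_t|^2dt$. Finally $M_0=1$, and $M_t\to M$ by martingale convergence, because $W_T=\lim_{t\uparrow T}W_t$.

(c) By Cauchy–Schwarz,
$$|\nabla p_{v+w}|^2=|(s_vp_v)*\phi_w|^2\le p_{v+w}\cdot\big((|s_v|^2p_v)*\phi_w\big).$$
Dividing by $p_{v+w}$ and integrating gives $I(v+w)\le I(v)$. Since $H(v)\ge-\log\|p\|_\infty$, part (a) and (F1) give
$$\mathbb E_{\mathbb Q}\int_\tau^T|u_t|^2dt=\int_0^{\sigma^2}I(v)\,dv\le2H(\sigma^2)+2\log\|p\|_\infty<\infty .$$
The integral over $[0,\tau)$ is finite along each path, as noted above. ∎

### A.2 Proof of Theorem 2

Here and in A.3 we use the usual comparison for empirical minimizers. The risk of the minimizer exceeds that of any fixed competitor by at most twice the uniform deviation of empirical from true risk, plus the optimization error. Lemma 1 in A.5 bounds this deviation. To apply it we subtract from the loss its value at network output $0$, which changes neither minimizers nor differences of risks.

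The true risk is $\mathcal L(\rho)=\int\lambda(x,\rho(x))\,dx$, where
$$\lambda(x,y)=p_{\sigma^2}(x)\log(1+e^{-y})+\phi_\tau(x)\log(1+e^y).$$
For each $x$, this function is strictly convex in $y$, with its minimum at $y=r(x)$.

Fix $\varepsilon>0$. By (3) and (F2), some bounded shallow network is within $\varepsilon$ of $r$ in $L^1(p_{\sigma^2}+\phi_\tau)$. Its clipped version is at least as close and is a competitor for large $n$. The functions $\log(1+e^{\pm y})$ are 1-Lipschitz. Applying Lemma 1 with $G=1$ to each of the two terms gives
$$\mathbb E\mathcal L(\hat r)-\mathcal L(r)\le\varepsilon+C\kappa_nB_n+o(1).$$
So the left side tends to zero.

If $|y-r(x)|>\eta$, convexity gives
$$\lambda(x,y)-\lambda(x,r(x))\ge\min_\pm\lambda(x,r(x)\pm\eta)-\lambda(x,r(x)).$$
The right side is positive and continuous in $x$, so it is at least some $c>0$ on $K$. The measure in (4) is thus at most $(\mathcal L(\hat r)-\mathcal L(r))/c$. ∎

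### A.3 Proof of Theorem 3

By (1), the true denoising risk of a function $g$ at level $v$ exceeds that of $s_v$ by $\|g-s_v\|^2_{L^2(p_v)}$.

Fix $\varepsilon>0$. By Theorem 1(c), the function $(x,v)\mapsto s_v(x)$ is square integrable for the finite measure $p_v(x)\,dx\,(\delta_{\sigma^2}+\mathrm{Leb}_{(0,\sigma^2)})(dv)$. By (F2), there is a bounded shallow network $g(x,v)$ with
$$e(\sigma^2)+\int_0^{\sigma^2}e(v)\,dv<\varepsilon,\qquad\text{where } e(v)=\|g(\cdot,v)-s_v\|^2_{L^2(p_v)} .$$
For large $n$, its clipped version is a competitor for either form of the estimator.

The function $e$ is continuous on $(0,\sigma^2]$, by (3) and dominated convergence. With $\bar v=h\lceil v/h\rceil\ge v$, we have $e(\bar v)\le2\|g\|_\infty^2+2I(v)$. Dominated convergence now shows that, for large $N_2$,
$$\int e\,d\nu=e(\sigma^2)+\int_0^{\sigma^2}e(\bar v)\,dv<\varepsilon .$$

At a training point $x=Y+\sqrt vZ$, the clipping interval for coordinate $j$ contains $-Z^{(j)}/\sqrt v=(Y^{(j)}-x^{(j)})/v$. The residual in that coordinate is therefore at most $B_n+|Z^{(j)}|/\sqrt v$ in absolute value. Its square is a Lipschitz function of the truncated output, with constant $G=2(B_n+|Z^{(j)}|/\sqrt v)$. Applying Lemma 1 to each coordinate and level gives
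$$\mathbb E\int\|\hat s_v-s_v\|^2_{L^2(p_v)}d\nu\le\varepsilon+C\kappa_nB_n\int(B_n+v^{-1/2})\,d\nu+o(1).$$
The mass of $\nu$ is $1+\sigma^2$, and $\int v^{-1/2}d\nu\le1/\sigma+2\sigma$. The middle term is thus $O(B_n^2\kappa_n)$, uniformly in $N_2$. ∎

### A.4 Proof of Theorem 4

We use only properties (3)–(5) of the estimators. Limits are taken along an arbitrary sequence with $n,N_1,N_2,N_3\to\infty$.

Take $W$ independent of the training sample and the Monte Carlo variables, and include those variables in the initial $\sigma$-field $\mathcal F_0$. Since $M$ depends only on $W$, they keep their law and their independence of $W$ under $\mathbb Q$. Let $\underline t$ be the last grid point not exceeding $t$, and put
$$b_t=b(\underline t,W_{\underline t}),\qquad\Gamma=\int_0^T|b_t-u_t|^2dt .$$
Steps 1 and 2 show that $\Gamma\to0$ in $\mathbb Q$-probability.

**Step 1: the first stage.** Condition on the path $W$. Constants may depend on this path, but not on $t$ or on $n,N_1,N_2,N_3$. Fix $t<\tau$, and write $b_t=W_{\underline t}/\tau+A/D$, where $A$ and $D$ are the two averages in (7).

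The points $\xi_i=W_{\underline t}+\sqrt{\tau-\underline t}\,z_i$ are independent of the training sample. Their laws are tight and have densities at most $(2\pi(\tau-t))^{-d/2}$. Hence (4) gives $\hat r(\xi_i)-r(\xi_i)\to0$ in probability. Likewise $\hat s_{\sigma^2}(\xi_i)-s_{\sigma^2}(\xi_i)\to0$ in probability by (5), because $\nu\ge\delta_{\sigma^2}$ and $p_{\sigma^2}$ is bounded below on balls.

Compare each summand of $A$ or $D$ with its exact counterpart, obtained by replacing $\hat f,\hat s,\underline t$ with $f,s,t$ and keeping $z_i$. By the previous paragraph and continuity, the difference tends to zero in probability. By (3), it is at most $Ce^{C|z_i|}$, so it tends to zero in $L^1$. Its law does not depend on $i$, so the averaged differences also tend to zero in $L^1$. The law of large numbers for the exact summands, together with (8), now gives
$$b_t\to u_t\quad\text{in probability}.$$

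To integrate over $t$, we bound a fourth moment. Jensen's inequality gives $\mathbb E[|A|^8\mid W]\le C$. By (3), $\hat r(\xi_i)\ge-C(1+|z_i|^2)$. The inequality of arithmetic and geometric means then gives
$$D\ge\exp\Big(-C-\frac C{N_3}\sum_{i>N_3}|z_i|^2\Big),\qquad\mathbb E[D^{-8}\mid W]\le e^{8C}\Big(1-\frac{16C}{N_3}\Big)^{-dN_3/2}.$$
The last expression is bounded for $N_3\ge32C$. By Cauchy–Schwarz, $\mathbb E[|b_t-u_t|^4\mid W]$ is then bounded, uniformly in $t<\tau$.

It follows that $\mathbb E[|b_t-u_t|^2\mid W]\to0$ for each $t$, and boundedly in $t$. So for every path,
$$\mathbb E\Big[1\wedge\int_0^\tau|b_t-u_t|^2dt\;\Big|\;W\Big]\to0 .$$
Averaging over $W$ under $\mathbb Q$ shows that $\int_0^\tau|b_t-u_t|^2dt\to0$ in $\mathbb Q$-probability.

**Step 2: the second stage.** By Theorem 1(a) and (5),
$$\mathbb E_{\mathbb Q}\int_\tau^T|b_t-u_{\underline t}|^2dt=h\sum_{k=1}^{N_2}\mathbb E\|\hat s_{kh}-s_{kh}\|^2_{L^2(p_{kh})}\to0 .$$
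For each $t\in[\tau,T)$, continuity gives $u_{\underline t}\to u_t$. By Theorem 1(c),
$$\mathbb E_{\mathbb Q}|u_{\underline t}|^2=I(T-\underline t)\le I(T-t)=\mathbb E_{\mathbb Q}|u_t|^2,$$
and the right side is integrable in $t$. Fatou's lemma, applied to $2|u_{\underline t}|^2+2|u_t|^2-|u_{\underline t}-u_t|^2\ge0$, yields $\mathbb E_{\mathbb Q}\int_\tau^T|u_{\underline t}-u_t|^2dt\to0$. With Step 1, this proves that $\Gamma\to0$ in $\mathbb Q$-probability.

**Step 3: comparing the weights.** Define
$$L=\prod_k\frac{\phi_{h_k}(W_{t_{k+1}}-W_{t_k}-h_kb_{t_k})}{\phi_{h_k}(W_{t_{k+1}}-W_{t_k})}=\exp\Big(\int_0^Tb\cdot dW-\frac12\int_0^T|b|^2\Big).$$
Given $\mathcal F_0$, the numerators are the transition densities of (6), and the denominators are those of $W$. So, given the training sample, $W_T$ has law $\hat p$ under the weight $L$ and law $p$ under the weight $M$. Consequently
$$\mathbb E\,\mathrm{TV}(\hat p,p)\le\mathbb E(M-L)_+=\mathbb E_{\mathbb Q}(1-L/M)_+ .\tag{9}$$
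The last integrand lies in $[0,1]$. It therefore suffices to show that $L/M\to1$ in $\mathbb Q$-probability.

Let $J=\sup_{t<T}\big|\int_0^t(b-u)\cdot dW\big|$. By Theorem 1(b) and Cauchy–Schwarz, $\mathbb Q$-almost surely,
$$\Big|\log\frac LM\Big|\le J+\frac\Gamma2+\Big(\Gamma\int_0^T|u|^2\Big)^{1/2}.$$
The last two terms tend to zero in $\mathbb Q$-probability, by Step 2 and Theorem 1(c). For $J$, stop the stochastic integral when its quadratic variation reaches $\varepsilon$. Doob's inequality gives $\mathbb P(J>\eta,\ \Gamma<\varepsilon)\le\varepsilon/\eta^2$. Hence, for all $c,\varepsilon,\eta>0$,
$$\mathbb Q(J>\eta)\le\mathbb Q(\Gamma\ge\varepsilon)+\mathbb Q(M>c)+c\,\varepsilon/\eta^2 .$$
Take the upper limit along the sequence, then let $\varepsilon\to0$, and then let $c\to\infty$. This shows that $J\to0$ in $\mathbb Q$-probability. By (9), $\mathbb E\,\mathrm{TV}(\hat p,p)\to0$.

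**Step 4: the Wasserstein distance.** The last step of (6) has length $h$ and uses the level $h$. It sends $x$ to $x+h\hat s_h(x)+\sqrt h\,\epsilon$, and $x+h\hat s_h(x)\in[-R,R]^d$ by (3). So the fourth moment of $\hat p$ is bounded by a constant depending only on $R$, $d$ and $\sigma$.

Given the training sample, couple $X\sim\hat p$ and $Y\sim p$ so that they differ with probability $\mathrm{TV}(\hat p,p)$. By Cauchy–Schwarz,
$$\mathcal W_2(\hat p,p)^2\le\mathbb E\big[|X-Y|^2\mathbf 1_{X\ne Y}\big]\le C\,\mathrm{TV}(\hat p,p)^{1/2}.$$
Jensen's inequality gives $\mathbb E\,\mathcal W_2(\hat p,p)\le C\,(\mathbb E\,\mathrm{TV}(\hat p,p))^{1/4}\to0$. ∎

### A.5 Additional lemma

**Lemma 1.** *Let $(U_i,\zeta_i)$, $i\le n$, be independent copies of $(U,\zeta)$, with $n\ge2$. Suppose that $\ell(0,\zeta)=0$ and that $\ell(\cdot,\zeta)$ is $G(\zeta)$-Lipschitz on $[-B_n,B_n]$. As $g$ ranges over one truncated output coordinate of the networks,*
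$$\mathbb E\sup_g\Big|\frac1n\sum_{i=1}^n\ell(g(U_i),\zeta_i)-\mathbb E\,\ell(g(U),\zeta)\Big|\le C\kappa_nB_n(\mathbb EG^2)^{1/2}.$$

**Proof.** By symmetrization, the left side is at most $2\,\mathbb E\sup_g\big|n^{-1}\sum_i\omega_i\,\ell(g(U_i),\zeta_i)\big|$, where the $\omega_i$ are independent uniform signs.

Condition on the sample, and round each $g(U_i)$ down to a multiple of $B_n/n$. This changes the average by at most $B_nn^{-2}\sum_iG(\zeta_i)$. The rounded vector is determined by which of the $2n^2$ inequalities
$$g(U_i)\ge jB_n/n,\qquad 1\le i\le n,\quad -n<j\le n,$$
hold. Truncation does not affect these inequalities. By (F3) and Sauer's lemma, there are at most $\Lambda=(2n^2+1)^V$ rounded vectors, where $V=O(\mathcal D_n\mathcal S_n\log\mathcal S_n)$.

Each rounded vector gives a vector of losses with Euclidean norm at most $\beta=B_n(\sum_iG(\zeta_i)^2)^{1/2}$. For $\Lambda$ vectors $c$ of norm at most $\beta$, the sub-Gaussian maximal inequality gives $\mathbb E\max_c|\sum_i\omega_ic_i|\le\beta\sqrt{2\log(2\Lambda)}$. After averaging over the sample, the total bound is
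$$2B_n(\mathbb EG^2)^{1/2}\Big(\frac1n+\sqrt{\frac{2\log(2\Lambda)}n}\Big)\le C\kappa_nB_n(\mathbb EG^2)^{1/2}.\qquad∎$$
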